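# Bayesian Classifiers are Almost Universal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian classifier fixes a prior over the labellings of the input space, discounts each labelling according to its training errors, and takes a vote. Cristianini, Shawe-Taylor and Sykacek showed that this vote has a large margin under the uninformative prior, and studied the benefit of tilting that prior towards the target. We ask what can be learned when the prior does not know the target. First, at any temperature, an arbitrarily small perturbation of the uninformative prior reproduces an average of the learning curve of any given algorithm, on very large families of diffuse distributions. Second, every partial concept class of VC dimension $v$ on a finite domain $X$ has a prior whose vote has margin close to 1 and error $O((v\log(\ell/v)+\log\log|X|)/\ell)$ after $\ell$ examples, under every realizable distribution. Third, the dependence on $X$ cannot be removed. There is a class of VC dimension 1 that no Bayesian classifier learns with a positive margin, whatever its prior, temperature and sample size.

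## 1 Introduction

The analysis of Bayesian classifiers usually starts from a prior that is assumed to suit the problem. Cristianini, Shawe-Taylor and Sykacek [6] isolated this assumption in a very clean model. Their hypothesis space realises every dichotomy, so any ability to generalize has to come from the prior. They computed the margin of the posterior vote under the uninformative prior, and then under a *benign* prior that slightly favours hypotheses close to the target. Their aim was to place Bayesian voting in one category with Support Vector Machines and boosting.

The benign prior is defined in terms of the unknown target. This leaves a basic question. Given a learnable problem, is there one prior, chosen before seeing any data, that is benign for all of its instances?

There is reason for doubt. The likelihood only records which labels a hypothesis gets wrong, whereas a general algorithm can also exploit where the training inputs fell. Robins and Ritov [16] showed that ignoring the input distribution can be fatal in estimation. Wald's complete class theorems [17] avoid the issue by placing the prior on joint distributions of inputs and labels. Asilis *et al.* [4] obtain optimal Bayesian learners by letting the prior depend on the unlabelled sample. Known negative results do not settle the question either. Grünwald and Langford [10] and Zhu *et al.* [18] exhibit priors that fail, and Livni and Moran [12] show that PAC-Bayes *bounds* [13] fail for thresholds, which Bayesian classifiers do learn on every finite domain.

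We study the question for the partial concept classes of Alon *et al.* [3], which express margin conditions and other assumptions on the data. Such a class is learnable exactly when its VC dimension is finite, and the best known learners use leave-one-out constructions [3, 19]. Empirical risk minimisation is inadequate here. Some classes of dimension 1 can only be extended to classes of total functions of dimension $(\log|X|)^{1-o(1)}$ [3]. The best bound for a fixed prior that we can extract from [3] comes from naming the points of a compression set, and grows linearly in $\log|X|$.

We show that Bayesian classifiers come very close to being universal. A nearly uninformative prior can imitate an arbitrary algorithm (Theorem 3.5), in the spirit of the emulation results for gradient descent in [1]. For partial concept classes, a fixed prior attains the classical VC rate at an extra cost of $\log\log|X|$, an exponential improvement (Theorem 3.9). Some cost is nevertheless unavoidable for every prior whose vote has a margin (Theorem 4.1). This last result also covers posterior sampling, Monte-Carlo committees, and any rule that picks the first consistent hypothesis in a fixed order.

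## 2 Bayesian Voting over All Dichotomies

The input space $X$ is finite, with $|X|\ge2$, and the hypotheses are all the functions $f:X\to\{-1,1\}$. An *example* is a pair $z=(x,y)$, and a *labelled set* is a set of examples with distinct inputs. We write $f\supseteq S$ when $f$ agrees with all the examples of $S$.

Fix a prior $P$ and a parameter $C\in[0,1)$, which plays the role of a temperature. As in [6], the posterior given a sample $S$ is proportional to $P(f)C^{r(f)}$, where $r(f)$ counts training errors. For $C=0$ this is conditioning on $f\supseteq S$. The *vote* $F_S(x)$ is the posterior mean of $f(x)$, and is set to $0$ if the posterior is undefined. The *margin* of $(x,y)$ is $yF_S(x)$. With $\theta=(1-C)/(1+C)$ we have

$$C^{r(f)}=\prod_{i=1}^{\ell}\frac{1+\theta y_if(x_i)}{1+\theta}.\tag{1}$$

Under the uniform prior, every point of a sample with distinct inputs has margin $\theta$ [6, Theorem 3.7], and the vote vanishes elsewhere.

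For a distribution $D$ on examples, let

$$\mathrm{er}_P(D,\ell)=\Pr[\,yF_S(x)\le0\,],\qquad S\sim D^\ell,\quad (x,y)\sim D.$$

A *learning algorithm* $\mathcal A$ is any map from finite sequences of examples to hypotheses. Its expected error after $k$ examples is $\mathrm{er}_{\mathcal A}(D,k)$. Throughout, $N=\ell+1$, and $c$ denotes a positive universal constant.

## 3 Learning Algorithms as Bayesian Classifiers

This section contains the positive results. We begin with the description of learning problems that we will use.

**Definition 3.1** *A* partial concept class *$H$ is a family of functions, each defined on a subset of $X$. A labelled set is* realizable *if some member of $H$ is defined on it and agrees with it. A distribution is realizable if its support is. The* VC dimension *of $H$ is the largest size of a set all of whose labellings are realizable.*

For example, take a class of real functions and keep the sign of each one wherever its magnitude is at least $\gamma$. The VC dimension of the resulting class is at most the fat shattering dimension at scale $\gamma$, the effective dimension used in [6]. We will need the one-inclusion predictor.

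**Theorem 3.2** [11, 3] *Let $H$ have VC dimension $v$. One can assign a hypothesis $\phi_E$ to each labelled set $E$ so that every realizable $E$ contains at most $v$ examples $z$ that are misclassified by $\phi_{E\setminus\{z\}}$.*

### 3.1 An Almost Uninformative Prior

**Definition 3.3** *For $0<\varepsilon<1$, a prior is* $\varepsilon$-uninformative *if $|2^{|X|}P(f)-1|\le\varepsilon$ for every $f$.*

The posterior of such a prior is within a factor $(1+\varepsilon)/(1-\varepsilon)$ of the uninformative posterior. Its margins on distinct training points are therefore within $2\varepsilon/(1-\varepsilon)$ of $\theta$. Away from the sample, however, the perturbation alone decides the vote.

**Lemma 3.4** *Let $G$ be any real function of hypotheses. For every $C$ and $\varepsilon$ there is an $\varepsilon$-uninformative prior such that, for every labelled set $S$ and every $x$ outside it,*

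$$\operatorname{sign}F_S(x)=\operatorname{sign}\sum_{f\supseteq S}G(f)f(x).$$

**Proof:** Expand $G(f)=\sum_{A\subseteq X}\hat G(A)f_A$, where $f_A=\prod_{x\in A}f(x)$. Put

$$P(f)=2^{-|X|}\Big(1+\eta\sum_{A\ne\emptyset}\theta^{-|A|}\hat G(A)f_A\Big).$$

This is an $\varepsilon$-uninformative prior for small $\eta>0$. By (1), the vote has the sign of

$$\sum_fP(f)f(x)\prod_i(1+\theta y_if(x_i))=\frac\eta\theta\sum_{I\subseteq\{1,\dots,\ell\}}\hat G\big(\{x_i:i\in I\}\cup\{x\}\big)\prod_{i\in I}y_i .$$

Expanding $\prod_i(1+y_if(x_i))$ in the same way shows that the last sum equals $2^{\ell-|X|}\sum_{f\supseteq S}G(f)f(x)$. ■

We can now show that these perturbations can imitate any algorithm. The labels are allowed to be noisy.

**Theorem 3.5** *Let $\mathcal A$ be a learning algorithm. Let $\mathcal D$ be a finite family of distributions, none of which gives any input a probability above $p$. For every $C$ and $\varepsilon$ there is an $\varepsilon$-uninformative prior $P$ such that, for all $D\in\mathcal D$ and all $\ell\ge1$,*

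$$\big|\mathrm{er}_P(D,\ell)-\mathbb E\,\mathrm{er}_{\mathcal A}(D,k)\big|\le\ell^2p+(\ell+1)\sqrt{p\ln(2\ell|\mathcal D|)},$$

*where $k\sim\mathrm{Binomial}(\ell,u/2)$ and $u$ is uniform on $[0,1]$.*

**Proof:** Give each $x\in X$ a *seed* consisting of a uniform $u_x\in[0,1]$ and a uniform sign $s_x$, all independent. Order $X$ by increasing $u_x$, breaking ties in a fixed way. For a labelled set $S$, let $E_x(S)$ be the ordered list of those examples $(x',y')\in S$ for which $x'$ precedes $x$ and $y'=s_{x'}$. We construct a prior whose prediction at an unsampled point $x$ is $\mathcal A(E_x(S))(x)$.

Regard a hypothesis as a labelled set. Choose $\beta>0$ with $(1+\beta)^{|X|}<2$, and define

$$G_x(f)=f(x)\,\mathcal A(E_x(f))(x)\,\beta^{|E_x(f)|},\qquad G=\sum_x\lambda^{\mathrm{rank}(x)}G_x .$$

Let $x$ lie outside $S$. If $x'$ precedes $x$, then $G_{x'}$ does not involve $f(x)$, so $\sum_{f\supseteq S}G_{x'}(f)f(x)=0$.

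Next consider $G_x$. As $f$ ranges over the extensions of $S$, the list $E_x(f)$ ranges equally often over all the lists obtained from $E_x(S)$ by adding examples $(x',s_{x'})$ at earlier unsampled points. Relative to the term in which nothing is added, the other terms have total weight at most $(1+\beta)^{|X|}-1<1$. Hence $\sum_{f\supseteq S}G_x(f)f(x)$ is nonzero, with sign $\mathcal A(E_x(S))(x)$.

There are finitely many pairs $(S,x)$, so for small $\lambda>0$ the points after $x$ never change this sign. Lemma 3.4 now supplies the prior.

It remains to choose the seeds. Fix $D$ and $\ell$. Let $\psi$ be the probability, given the seeds, that the $N$ inputs are distinct and the prediction is wrong. Two inputs coincide with probability at most $\ell^2p$, so

$$0\le\mathrm{er}_P(D,\ell)-\psi\le\ell^2p .$$

Distinct inputs have independent seeds. If all $N$ draws had independent seeds, then $\mathcal A$ would receive $k$ independent examples, with $k$ distributed as in the statement. Therefore

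$$0\le\mathbb E\,\mathrm{er}_{\mathcal A}(D,k)-\mathbb E\psi\le\ell^2p .$$

Changing the seed of $x$ changes $\psi$ by at most $ND(x)$, where $D(x)$ is the probability of the input $x$. Since $\sum_xD(x)^2\le p$, McDiarmid's inequality gives

$$\Pr\Big[|\psi-\mathbb E\psi|>N\sqrt{p\ln(2\ell|\mathcal D|)}\Big]\le\frac1{2\ell^2|\mathcal D|^2}.$$

These probabilities sum to less than 1 over all $D$ and $\ell$, so some choice of seeds works for all of them. ■

The slack is negligible for diffuse inputs. Take $p=2^{-200}$, and let $\mathcal D$ contain all such distributions that have a description of at most $2^{60}$ bits. The slack is then below $2^{-20}$ for every $\ell\le2^{50}$.

Each value of $k$ has probability at most $2/N$. So if $\mathrm{er}_{\mathcal A}(D,k)\le e^*+B(k+1)^{-\alpha}$ with $0<\alpha<1$, the Bayesian error is at most $e^*+2BN^{-\alpha}/(1-\alpha)$ plus the slack. Applying the theorem to $-\mathcal A$ gives a prior with essentially the same training margins and the complementary error.

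### 3.2 Towards a Distribution-Free Prior

Theorem 3.5 has two weaknesses. It covers a prescribed family of distributions, and its margins on test points are tiny. To remove both we build priors from a variant of self-directed learning [8], in which the learner is told only about its mistakes.

**Definition 3.6** *A* strategy *visits each point of $X$ once and guesses its label. Guessing $-y$ at $x$ is called* testing *the example $(x,y)$. When run on a sample $S$, the strategy is told only whether the tested example is* found *in $S$. Its next point and guess are determined by the* transcript *of tests and answers so far. Its output $h_S$ consists of its guesses, reversed wherever an example was found.*

A strategy cannot distinguish a correct guess from a point that was never sampled. This is what makes it Bayesian.

**Lemma 3.7** *For every strategy and every $\beta\in(0,1)$ there is a prior such that, when $C=0$, the posterior gives $h_S$ a probability of at least $1-\beta$ for every labelled set $S$.*

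**Proof:** Run the strategy on a hypothesis $f$, regarded as a sample. Read the answers as the binary digits of an integer $n(f)$, with "found" as 1 and the first answer most significant. The answers determine $f$, so $n$ is injective. Take $P(f)\propto\beta^{n(f)}$.

The hypothesis $h_S$ agrees with $S$ and produces the same answers as $S$. Let $f\supseteq S$ be another hypothesis, and consider the first visited point at which it differs from $h_S$. This point is not in $S$, so $h_S$ has digit 0 there and $f$ has digit 1. Thus $n(f)>n(h_S)$. The posterior probability of $h_S$ is at least $1/(1+\beta+\beta^2+\cdots)=1-\beta$. ■

Suppose that $S\cup\{z\}$ is realizable and $h_S$ misclassifies $z$. Then $z$ was tested and not found. The run on $S\cup\{z\}$ has the same transcript up to that test, and there it finds $z$. By the symmetry of the $N$ draws,

$$\Pr[h_S\text{ misclassifies }z]\le\frac1N\,\mathbb E\big[\text{number of examples found in a sample of size }N\big].\tag{2}$$

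The same argument applies if both sides count only the tests whose preceding transcript has some given property.

We therefore want a strategy that finds few examples. We obtain one by combining boosting by filtering [7] with Clarkson's reweighting [5].

**Lemma 3.8** *Let $H$ have VC dimension $v\ge1$, let $N\ge2v$, and let $Y\subseteq X$. There is a random strategy on $Y$ that finds at most $m=14v\log_2(N/v)$ examples in expectation, on every realizable set $T$ of at most $N$ examples.*

**Proof:** Give each example the weight $\rho(x,y)=v/N$, and proceed in rounds. In a round, independently for each unvisited $x$, test at most one of its two examples, choosing $(x,y)$ with probability

$$\frac{\rho(x,y)}{\max\{1,\ \rho(x,1)+\rho(x,-1)\}}.$$

Let $E$ be the set of examples found in the round. Multiply by 4 the weight of every example that $\phi_E$ misclassifies, and halve all the other weights.

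The product $\rho(x,1)\rho(x,-1)$ doubles in each round. Once it reaches $1/4$, the two weights sum to at least 1 and $x$ is certain to be visited. So there are at most $2\log_2(N/v)$ rounds.

Let $W_t$ be the total weight of the examples of $T$ at unvisited points when round $t$ begins. Given the past, this round finds at most $W_t$ examples in expectation. If the input of $z\in T$ has a chance of remaining unvisited, then $z$ is tested with probability exactly $\rho(z)$, independently of $E\setminus\{z\}$. Hence

$$\rho(z)\Pr[z\text{ stays unvisited and }\phi_E\text{ errs on }z]\le\Pr[z\in E\text{ and }\phi_{E\setminus\{z\}}\text{ errs on }z].$$

By Theorem 3.2 the right-hand sides sum to at most $v$. It follows that $\mathbb EW_{t+1}\le\frac12\mathbb EW_t+\frac72v$. Since $W_1\le v$, we have $\mathbb EW_t\le7v$ in every round. ■

By (2) and Lemma 3.7, a *randomly chosen* prior has expected error at most $14v\log_2(N/v)/N$ on each realizable distribution, however large $X$ is. The difficulty is to find one prior that works for all distributions at once.

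### 3.3 The Cost of Fixing the Prior

We will draw the randomness from the sample, an idea familiar in derandomization [9], and finish with a union bound in the manner of Newman [15]. Whenever the strategy has found too many examples, it restarts with coins indexed by its transcript. A transcript that has caused much error must be improbable, so no single set of coins can do much further harm.

**Theorem 3.9** *Let $H$ be a partial concept class of VC dimension $v\ge1$ on $X$. Let $\ell\ge2v$ and $0<\varepsilon<1$. There is a prior such that, with $C=0$, every realizable distribution satisfies*

$$\Pr[\,yF_S(x)<1-\varepsilon\,]\le c\,\frac{v\ln(\ell/v)+\ln\ln(2|X|)}{\ell}.$$

**Proof:** By Lemma 3.7 with $\beta=\varepsilon/2$, it is enough to find a deterministic strategy whose expected error obeys this bound. With $m$ as in Lemma 3.8, set

$$k=\lceil4m\rceil,\qquad L=N^3,\qquad\delta=\frac1{2L\ln(2|X|)},\qquad\tau=\frac{\ln(1/\delta)}N .$$

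For every possible partial transcript $u$, independently draw a strategy $\sigma_u$ from Lemma 3.8 on the points that $u$ has not visited. The combined strategy works in *epochs*. An epoch beginning at $u$ follows $\sigma_u$ until it has found $k$ examples or visited all the remaining points. Once the $\sigma_u$ are drawn, the combined strategy is deterministic.

Fix a realizable $D$. Call a transcript *late* if the examples that it tested and did not find have total probability above $\tau$. Extensions of late transcripts are late. Let $\pi_u$ be the probability that the run on $T\sim D^N$ begins an epoch at $u$. For late $u$,

$$\pi_u\le e^{-N\tau}=\delta .$$

We first bound $\Pi=\sum_{u\text{ late}}\pi_u$, the expected number of epochs that begin late.

Let $\xi_u$ be the probability that $\sigma_u$ finds $k$ examples, conditional on $T$ giving the answers recorded in $u$. Set $\xi_u=0$ if those answers are impossible. The variable $\xi_u$ depends only on $\sigma_u$, and Markov's inequality gives $\mathbb E\xi_u\le1/4$. For $0\le s\le1$ we therefore have

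$$\mathbb Ee^{s\xi_u}\le1+\tfrac14(e-1)s\le e^{s/2}.$$

On the other hand, $\pi_u$ depends only on the strategies attached to shorter transcripts. Reveal the $\sigma_u$ in order of length, and apply the last inequality with $s=\pi_u/\delta$. This gives

$$\mathbb E\exp\Big(\frac1\delta\sum_{u\text{ late}}\pi_u\big(\xi_u-\tfrac12\big)\Big)\le1 .$$

So, except with probability $e^{-1/\delta}$, we have $\sum_{u\text{ late}}\pi_u\xi_u\le1+\Pi/2$. Among the epochs that begin late, each one after the first follows another in which $k$ examples were found. Thus $\Pi\le1+\sum_{u\text{ late}}\pi_u\xi_u$, and we conclude that $\Pi\le4$.

Assume that $\Pi\le4$. The error of $h_S$ is the total probability of the examples that were tested and not found. We divide these tests into two kinds.

Tests made at a late transcript belong either to the epoch in which the transcript becomes late, or to an epoch that begins late. By (2), they contribute at most $k(1+\Pi)/N\le5k/N$ to the expected error.

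The other tests contribute at most $\tau$, plus the probability of one example missing from $S$. An example of probability above $s$ is missing with probability at most $e^{-\ell s}$, and there are at most $1/s$ of them. Taking $s=2\ln\ell/\ell$, we obtain an expected error of at most

$$\frac{5k}N+\tau+\frac{2\ln\ell+1}{\ell}.\tag{3}$$

At most $(2|X|)^L$ distributions are uniform on a realizable list of $L$ examples. Since $(2|X|)^Le^{-1/\delta}<1$, some choice of the $\sigma_u$ achieves (3) for all of them.

Now let $D$ be any realizable distribution. Draw a list from $D^L$, and then draw $N$ times from the list. The result is within total variation distance $N^2/L=1/N$ of $D^N$. So the expected error under $D$ exceeds (3) by at most $1/N$. Finally $\ln\ell\le cv\ln(\ell/v)$, which gives the stated bound. ■

Apply Lemma 3.4 with this prior as $G$. The same bound on the classification error then holds for every $C$ and with a nearly uninformative prior, provided that repeated examples are counted once.

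## 4 A Class with No Benign Prior

A *tournament* on $X$ assigns an *arc* $\chi(a,b)=-\chi(b,a)\in\{-1,1\}$ to each pair of distinct points. Let $H_X$ consist of the partial labellings in which $\chi(a,b)=1$ whenever $a$ is positive and $b$ is negative. For a transitive tournament these are restrictions of thresholds.

No pair of points admits both of the labellings $(1,-1)$ and $(-1,1)$. So $H_X$ has VC dimension 1, and Theorem 3.2 learns it with expected error at most $1/N$.

**Theorem 4.1** *For every $\ell\ge1$ and $\gamma>0$ there is a finite tournament $X$ with the following property. For every prior and every $C\in[0,1)$, some distribution realizable by $H_X$ has*

$$\Pr[\,yF_S(x)\le\gamma\,]\ge\frac1{250}.$$

The property passes to every tournament containing $X$, because a marginal of a prior is a prior. A countable tournament that contains all the finite ones therefore defeats every prior, for all $\ell$ and $\gamma$.

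The theorem has two further consequences. A rule that selects the first consistent hypothesis in a fixed order is reproduced with margin $3/4$ by the prior proportional to $8^{-\mathrm{rank}(f)}$, so it fails too. Also, take $\gamma=1/(2j)$ with $j$ odd and compare with $j$ fair coins. This shows that a majority of $j$ posterior samples has error at least $1/1000$.

### 4.1 A homogeneous limit

Suppose that the theorem fails for some $\ell$ and $\gamma$, so that every finite tournament has a prior and a value of $C$ violating its conclusion. Mix each of these priors with a sufficiently small multiple of the uniform prior. It then has full support, and every realizable distribution satisfies

$$\Pr[\text{the }N\text{ inputs are distinct and }yF_S(x)\le\gamma/2]<\frac1{250}.\tag{4}$$

Draw $f$ from the prior. Obtain $g$ by flipping each label of $f$ independently with probability $C/(1+C)\le1/2$. For a labelled set $S$, the posterior is the law of $f$ given $g\supseteq S$.

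As in [12], we use Ramsey theory to make the prior homogeneous. An *ordered tournament* carries, besides its arcs, an unrelated linear order. It is equivalent to an ordered graph, so the following theorem applies.

**Theorem 4.2** [2, 14] *For every finite ordered tournament $B$ and integer $r$ there is a finite ordered tournament $R$ with the following property. However the subsets of $R$ are coloured with $r$ colours, $R$ contains a copy of $B$ in which isomorphic subsets have the same colour.*

Let $\mathbb T$ be the generic countable ordered tournament. Its defining property is that every finite extension of a finite subset, with any prescribed order and arcs, occurs in $\mathbb T$. Two points outside a set $A$ are *twins over $A$* if they have the same arcs and order relations to all the points of $A$.

Apply Theorem 4.2 to the first $k$ points of $\mathbb T$, and equip $R$ with a prior satisfying (4). Colour each subset $A$ of at most $k$ points by the table of numbers

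$$\frac{\Pr[\mathcal E]}{\Pr[\mathcal E]+\Pr[g\supseteq S]},$$

rounded to within $1/k$. Here $\mathcal E$ ranges over the events determined by $(f,g)$ on $A$, and $S$ ranges over the labelled subsets of $A$. The homogeneous copy gives a law $\Pr_k$ for $(f,g)$ on the first $k$ points of $\mathbb T$.

Along a subsequence, all the limits

$$[\mathcal E:S]=\lim_k\frac{\Pr_k[\mathcal E]}{\Pr_k[g\supseteq S]}\in[0,\infty]$$

exist. They are invariant under isomorphisms between finite subsets of $\mathbb T$. We write $[S':S]$ when $\mathcal E$ is the event $g\supseteq S'$.

The conditional laws $\Pr_k[\,\cdot\mid g\supseteq S]$ converge to a probability measure $\mu_S$ on pairs of labellings of $\mathbb T$. Until the end of Section 4.2, $F_S(x)$ denotes the mean of $f(x)$ under $\mu_S$. If $x$ lies outside $S$, and $\mathcal E$ is determined by $g$ on finitely many points other than $x$, then the independence of the flips gives

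$$\mu_S(f(x)=y,\ \mathcal E)\le2\,\mu_S(g(x)=y,\ \mathcal E).\tag{5}$$

**Definition 4.3** *An example $z=(a,y)$ of a labelled set $T$ is* expected *in $T$ if $\mu_{T-z}(g(a)=y)>0$.*

If $z$ is expected, then $[T-z:T]<\infty$, and $\mu_T$ is $\mu_{T-z}$ conditioned on $g(a)=y$. Otherwise (5) gives $yF_{T-z}(a)=-1$.

Our first lemma is a form of Poincaré recurrence.

**Lemma 4.4** *Let $z=(a,y)$ be expected in $T$. Let $A$ be a finite set containing the points of $T$, and let $b\notin A$ be a twin of $a$ over $T-z$. Then, $\mu_T$-almost surely, $g$ takes the value $y$ at some twin of $b$ over $A$.*

**Proof:** Put $b_0=a$. Choose twins $b_1,b_2,\dots$ of $b$ over $A$ so that each pair $(b_i,b_j)$ with $i<j$ has the same order and arc as $(a,b)$. By invariance, the sequence $g(b_0),g(b_1),\dots$ is stationary under $\mu_{T-z}$. The events "$b_j$ is the last term labelled $y$" are disjoint and equally probable, so they are null. Conditioning on $g(b_0)=y$ gives the claim. ■

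The second lemma is an application of Lindsey's bound for Hadamard matrices.

**Lemma 4.5** *Let $a$ be a point of $S$. Let $\mathcal E$ be determined by $g$ on a finite set $A\not\ni a$, with $[\mathcal E:S]<\infty$. Suppose that $x$ and $x'$ lie outside $A\cup S$ and have the same relations to it, except for their arcs to $a$. Then, for either label $y$,*

$$\mu_S(f(x)=y,\ \mathcal E)=\mu_S(f(x')=y,\ \mathcal E).$$

**Proof:** Let $\Delta$ be the difference of the two sides. For $n$ a power of two, let $M$ consist of the $n-1$ balanced rows of the $n\times n$ Sylvester–Hadamard matrix. Its operator norm is $\sqrt n$.

Choose points $a_i$ and $x_j$ so that, over $(A\cup S)\setminus\{a\}$, the pair $(a_i,x_j)$ is isomorphic to $(a,x)$ when $M_{ij}=1$ and to $(a,x')$ otherwise. Let $S_i$ be $S$ with $a_i$ in place of $a$. The norm bound gives

$$\Big|\,\mathbb E_k\Big[\mathbf 1_{\mathcal E}\sum_{i,j}M_{ij}\,\frac{\mathbf 1[g\supseteq S_i]}{\Pr_k[g\supseteq S_i]}\,\mathbf 1[f(x_j)=y]\Big]\Big|\le n^{3/2}\max_i\frac{\Pr_k[\mathcal E]}{\Pr_k[g\supseteq S_i]} .$$

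In the limit this reads $\frac12n(n-1)|\Delta|\le n^{3/2}[\mathcal E:S]$. Letting $n\to\infty$ shows that $\Delta=0$. ■

### 4.2 Samples that close in from both sides

Consider words whose letters $(y_s,d_s)$ belong to $\{-1,1\}\times\{\mathsf L,\mathsf R\}$. A *path* for a word is a sequence of examples $z_s=(a_s,y_s)$ in $\mathbb T$ such that, whenever $s<t$,

$$\chi(a_s,a_t)=y_s,\qquad a_s<a_t\iff d_s=\mathsf L .$$

Every word has a path, which is unique up to isomorphism. Paths are realizable, and a subsequence of a path is a path for the corresponding subword.

Each label on a path can be read from the arc to any later point. We will show that the vote cannot use this information. Define a *gate* to be four consecutive examples that carry all four letters and are all expected in the path.

**Lemma 4.6** *Let the path $T$ have a gate. Let $O$ be the part of $T$ before the gate, and let $I=T\setminus O$. For every $\eta>0$ there is an event $\mathcal E$, determined by $g$ on a finite set disjoint from $I$, such that $\mu_T(\mathcal E)\ge1-\eta$ and $[\mathcal E:T]<\infty$.*

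**Proof:** All the points of $I$ are twins over $O$. The two smallest, $b_1<b_2$, are the $\mathsf L$-points of the gate. They are expected and have opposite labels, and the same is true of the two largest. A *copy* is a labelled set isomorphic to $I$ over $O$. A *left copy* lies strictly between $b_1$ and $b_2$, and a *right copy* lies strictly between the two largest points.

We first show that $\mu_T$-almost every $g$ agrees with some left copy. Build the copy one point at a time. Suppose that the next point needs the label of $b_i$. Between $b_1$ and $b_2$ there is a twin $b$ of $b_i$ over the rest of $T$ that has the required relations to the points already chosen. Lemma 4.4 supplies a twin of $b$, over $T$ and the chosen points, at which $g$ has the required label. There are only countably many instances of that lemma, so almost surely they all hold together. The same argument produces a right copy.

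Call a copy $J$ *heavy* if $[O\cup J:T]=\infty$. We claim that there cannot be both a heavy left copy and a heavy right copy.

Let $J$ be a heavy left copy. Obtain $J'$ from $I$ by replacing $b_1$ with a twin, over the rest of $T$, that lies between $J$ and $b_2$. Then $J$ lies entirely below $J'$. The set $O\cup J'$ contains all of $T$ except the expected example at $b_1$, so $[O\cup J':T]<\infty$. We have thus found copies with

$$J<J',\qquad[O\cup J:O\cup J']=\infty .$$

Symmetrically, a heavy right copy yields copies with

$$K<K',\qquad[O\cup K':O\cup K]=\infty .$$

Since $\mathbb T$ is generic, it contains copies $J_1<J_2<J_3$ such that, over $O$, the pairs $(J_1,J_2)$ and $(J_2,J_3)$ are isomorphic to $(J,J')$, while $(J_1,J_3)$ is isomorphic to $(K,K')$. Write $Z_i=\Pr_k[g\supseteq O\cup J_i]$. Then $Z_1/Z_2$, $Z_2/Z_3$ and $Z_3/Z_1$ all tend to infinity, although their product is 1. This proves the claim.

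Choose a side with no heavy copy. By countable additivity, there are finitely many copies on that side such that $g$ agrees with one of them with $\mu_T$-probability at least $1-\eta$. Let $\mathcal E$ be the event that $g$ agrees with $O$ and with one of these copies. ■

For a word $w$ of length $N$ with path $T$, define the leave-one-out margin

$$\Gamma(w,t)=y_tF_{T-z_t}(a_t).$$

Let $w^t$ be the word $w$ with $y_t$ reversed.

**Lemma 4.7** *If the path of $w$ has a gate before position $t$, then $\Gamma(w,t)+\Gamma(w^t,t)\le0$.*

**Proof:** Put $S=T-z_t$. Take $\mathcal E$ from Lemma 4.6, determined on a set $A$. Then $[\mathcal E:S]\le[\mathcal E:T]<\infty$. By (5),

$$\mu_S(f(a_t)=y_t,\ \mathcal E^c)\le2\mu_S(g(a_t)=y_t,\ \mathcal E^c)\le2\mu_T(\mathcal E^c)\le2\eta .$$

Let $a'$ have the same relations to $A\cup S$ as $a_t$, except that its arcs to $a_{t+1},\dots,a_N$ are reversed. None of these points is in $A$. Applying Lemma 4.5 to one arc at a time gives

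$$\mu_S(f(a')=y_t)\ge\mu_S(f(a_t)=y_t,\ \mathcal E)\ge\mu_S(f(a_t)=y_t)-2\eta .$$

As $\eta$ is arbitrary, $y_tF_S(a')\ge\Gamma(w,t)$. But inserting $(a',-y_t)$ into $S$ gives a path for $w^t$, so $\Gamma(w^t,t)=-y_tF_S(a')$. ■

**Proof of Theorem 4.1:** Choose a word $w$ of length $N$ and a position $t$ uniformly and independently. Call $t$ *bad* if $\Gamma(w,t)\le0$, and let $\epsilon$ be the probability of this. We show that $\epsilon\ge3/608$.

Reversing the last label changes no arc, so $\Gamma(w^N,N)=-\Gamma(w,N)$ and $\epsilon\ge1/(2N)$. This settles the case $N<8$.

For $N\ge8$, consider the first $\lfloor N/8\rfloor\ge N/15$ disjoint blocks of four positions. The expected number of bad positions is $\epsilon N$, so one of these blocks contains a bad position with probability at most $15\epsilon$. This block carries all four letters with probability $4!/4^4=3/32$, and examples at positions that are not bad are expected. It is therefore a gate with probability at least $3/32-15\epsilon$.

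Independently of this, $t$ comes after the block with probability at least $1/2$. When both events occur, Lemma 4.7 shows that $t$ is bad for $w$ or for $w^t$. Hence

$$2\epsilon\ge\frac12\Big(\frac3{32}-15\epsilon\Big),$$

which gives $\epsilon\ge3/608$.

Now take a uniformly random word of length $n$, and let $D$ be uniform on its path. The $N$ draws from $D$ are distinct with probability at least $1-N^2/n$. When they are distinct, they form a path for a uniform word of length $N$, and the test point occupies a uniform position in it.

Since $3/608>1/250$, for large $n$ there is a fixed word for which, with probability above $1/250$, the draws are distinct and the limiting margin is at most 0. Only finitely many votes are involved. For a large $k$ in our subsequence, their values under $\Pr_k$ are all within $\gamma/2$ of their limits. This contradicts (4). ■

### 4.3 Discussion of the domain size

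The tournament supplied by Ramsey theory is enormous, so Theorem 4.1 does not match Theorem 3.9 quantitatively. For the priors that arise from strategies, however, the double logarithm is exact.

We use the Paley tournament on $\mathbb F_q$, where $q\equiv3\pmod4$ is prime and $\chi(a,b)$ is the quadratic character of $a-b$. The matrix $\chi$, with zero diagonal, has operator norm $\sqrt q$.

**Theorem 4.8** *For all large $q$, every $\ell\ge1$ and every strategy on the Paley tournament, some realizable distribution gives $h_S$ an expected error of at least $c\min\{1,(\ln\ln q)/\ell\}$.*

**Proof:** Let $n=\lfloor\frac12\log_2\ln q\rfloor$. Choose $x^*$ uniformly from $U_0=\mathbb F_q$. For $t=0,\dots,n$, draw $a_t$ uniformly from $U_t$ and set $y_t=\chi(a_t,x^*)$. Let $U_{t+1}$ consist of the points of $U_t$ that agree with $x^*$ in two respects:

- the value of $\chi(a_t,\cdot)$;
- for each set $O$ of earlier examples, whether the run on $O$ visits them after $a_t$.

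Given the past, $x^*$ is uniform on $U_t$. Step $t$ divides $U_t$ into at most $3\cdot2^{2^t}$ parts, so $\mathbb E[1/|U_{n+1}|]\le q^{-1+o(1)}$. With probability $1-o(1)$, all the $U_t$ therefore have at least $q^{3/4}$ points, and we discard the other outcomes. In particular no $a_t$ equals $x^*$. The examples are realizable, because $\chi(a_s,a_t)=y_s$ for $s<t$.

Fix the past at step $t$, and a set $O$ of earlier examples. Let $\prec$ and $r(\cdot)$ be the visiting order and the guesses of the run on $O$. Cut $U_t$ into $\lceil\ln q\rceil$ nearly equal intervals of $\prec$, and apply the norm bound to each pair of different intervals. This gives

$$\sum_{a,x\in U_t,\ a\prec x}r(a)\chi(a,x)=o(|U_t|^2).$$

So with probability $1/4-o(1)$ we have both $a_t\prec x^*$ and $r(a_t)\ne y_t$. In that case the run on $O$ visits $a_t$ before all of $a_{t+1},\dots,a_n$. Consequently $h_S$ errs at $a_t$ for every sample $S$ that omits $a_t$ and whose earlier examples are exactly $O$.

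Give each of $a_1,\dots,a_n$ the probability $1/(2\max\{n,\ell\})$, and give the remainder to $a_0$. Each of the former is omitted from the sample with probability at least $1/2$, and the sampled indices are independent of the construction. The average error is thus at least $(1/16-o(1))\,n/\max\{n,\ell\}$. ■

## 5 Conclusions

The source of this work [6] argued that Bayesian classifiers can be analysed as large margin classifiers. We have shown that the converse nearly holds. Every learnable partial concept class, including every class defined by a margin condition of finite effective dimension, is learned by a Bayesian vote with margin close to 1. The prior knows the class and the sample size, but not the target or the input distribution. The price is an additive $\log\log|X|$ in the complexity term, and Theorem 4.1 shows that the price cannot be a constant.

Theorem 3.5 also limits what the Bayesian form of a classifier can explain. Priors arbitrarily close to the uninformative one have essentially the same training margins, yet their predictions can follow any algorithm, good or bad.

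Our priors are existence results, and we make no claim about their computational cost. Two questions remain open. We do not know whether $\log\log|X|$ is necessary for all priors, as it is for strategies. Nor does Theorem 4.1 exclude an exactly computed vote whose margins tend to zero as the domain grows.

## References

[1] E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

[2] F. G. Abramson and L. A. Harrington. Models without indiscernibles. *Journal of Symbolic Logic*, 43:572–600, 1978.

[3] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

[4] J. Asilis, S. Devic, S. Dughmi, V. Sharan and S.-H. Teng. Regularization and optimal multiclass learning. *COLT*, 2024.

[5] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

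[6] N. Cristianini, J. Shawe-Taylor and P. Sykacek. Bayesian classifiers are large margin hyperplanes in a Hilbert space. *ICML*, 1998. Theorem numbers refer to the extended version.

[7] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121:256–285, 1995.

[8] S. A. Goldman and R. H. Sloan. The power of self-directed learning. *Machine Learning*, 14:271–294, 1994.

[9] O. Goldreich and A. Wigderson. Derandomization that is rarely wrong from short advice that is typically good. *RANDOM*, 2002.

[10] P. Grünwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149, 2007.

[11] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[12] R. Livni and S. Moran. A limitation of the PAC-Bayes framework. *NeurIPS*, 2020.

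[13] D. A. McAllester. Some PAC-Bayesian theorems. *COLT*, 1998.

[14] J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *Journal of Combinatorial Theory A*, 22:289–312, 1977.

[15] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 39:67–71, 1991.

[16] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16:285–319, 1997.

[17] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

[18] X. Zhu, M. I. Ohannessian and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.

[19] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
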